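# Minimax-optimal Byzantine-robust distributed composite quantile regression with heterogeneous sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse composite quantile regression (CQR) on $m$ workers, of which up to $B=\alpha m$ are Byzantine. Honest sites hold $n$ observations each and have their own designs, error laws and intercepts. The existing guarantee for this model assumes a calibration event and contains an unspecified offset. We replace it with unconditional minimax rates. When $s\log p\le n^{\varsigma}$ with $\varsigma<1/3$, a polynomial-time procedure attains the optimal sup-norm error and support-recovery threshold in a bounded number of rounds. A second procedure attains the optimal Euclidean error even when every local Hessian is singular and $n$ is far below the sparsity $s$. The bounds show that heterogeneity and contamination interact. With unlimited workers, the error is of order $\alpha/\sqrt n+1/[n\min\{n,\log(1/\alpha)\}]$, which can be much larger than the familiar $\alpha/\sqrt n$.

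## 1 Introduction

Composite quantile regression estimates one slope from several conditional quantiles and needs no error moments (Zou and Yuan 2008). Its sparse version can be fitted across sites by exchanging score vectors (Chen et al. 2023). Two difficulties arise in practice: sites sample from different populations, and some workers cannot be trusted.

Wu and Shi (2026) treat both difficulties. Their procedure, HC-RCQR, multiplies local scores by inverse profile Hessians, trims the messages and thresholds the result. Their Theorem 1 and Corollary 1 give a sup-norm error of order
$$
a_{n,h}+\sqrt{\frac{\log(2p/\delta)}{mn}}+\alpha\sqrt{\frac{\log(2pm/\delta)}{n}},\tag{1}
$$
and $\sqrt s$ times this in Euclidean norm. The bound assumes an accurate initializer and a uniform calibration event with offset $a_{n,h}$. These premises are verified in one model with $p=1$, where the offset bound is of order $\log(m/\delta)/n$. Growing dimension and minimax optimality are left open.

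Related results cover one difficulty at a time. For identically distributed sites, Yin et al. (2018) prove the lower bound $\alpha/\sqrt n$. Their upper bound for the median has an extra skewness term $1/n$, and Zhu et al. (2022) improve the dependence on dimension. For homogeneous sparse quantile regression, Wang et al. (2026) obtain the one-round Euclidean rate $\sqrt{s\log p/(mn)}+\alpha\sqrt{s\log p/n}+s^{3/2}n^{-3/4}\log p$.

Site-specific intercepts are the fixed effects of panel quantile regression. In fixed dimension, Galvao et al. (2020) obtain the pooled rate when $m\log^2n/n\to0$. Arellano et al. (2026) and Chiang and Wu (2026) study the leading $1/n$ bias and its correction. These panel results do not allow faulty units.

Our bounds are expressed through the function
$$
\varepsilon(m,d)=\sqrt{\frac d{mn}}+\frac B{m\sqrt n}+\frac1{n\min\{n,\ \log(e+m/(B+d))\}}.\tag{2}
$$
Theorem 1 gives the sup-norm error $\varepsilon(m,\log(ep/\delta))$ under conditions on the population and the sample size alone. Compared with (1), it removes the assumed events, removes the logarithm from the contamination term, and determines the offset. Theorem 2 dispenses with local calibration. If each sparse direction is seen by $m_0$ honest sites, it gives the Euclidean error $\varepsilon(m_0,s\log(ep/s))$, with no factor $\sqrt s$ on the last two terms. Theorem 3 proves matching lower bounds.

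We keep the calibrate, aggregate and threshold scheme of Wu and Shi, with a different score and aggregation rule. The score combines rank regression (Jaeckel 1972) with polynomial approximation. That device and the dual method of moment matching come from nonsmooth functional estimation (Lepski et al. 1999; Cai and Low 2011). Location estimation from the empirical characteristic function appears in Tepedelenlioglu and Narasimhamurthy (2009) and Bahmani (2021). Estimation by pairwise tests follows Birgé (2006) and Lugosi and Mendelson (2020).

Section 2 gives the model and an identification boundary. Section 3 defines the procedures, Section 4 presents the theory, and Section 5 discusses limitations. The appendices contain the remaining proofs.

## 2 Model, coverage, and identification

### 2.1 Common-slope model with heterogeneous sites

The workers are divided into a fixed unknown honest set $\mathcal H$ and at most $B$ Byzantine workers. The integer $B$ is known, and $\alpha=B/m$. For fixed levels $0<\tau_1<\dots<\tau_q<1$, observations at an honest site $k$ satisfy
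$$
Q_{\tau_\ell}(Y_k\mid x_k)=b_{k\ell}+x_k^{\mathsf T}\beta^*,\qquad \ell=1,\dots,q.\tag{3}
$$
The support $\mathcal S$ of $\beta^*\in\mathbb R^p$ has at most $s$ elements, where $1\le s\le p$. Byzantine messages may depend on all honest data.

Let $f_k(\cdot\mid x)$ be the conditional density of $R_k=Y_k-x_k^{\mathsf T}\beta^*$, and write $f_{k\ell}=f_k(b_{k\ell}\mid x_k)$. The profile curvature at $\beta^*$ is $A_k=q^{-1}\sum_\ell A_{k\ell}$, where
$$
\mu_{k\ell}=\frac{\mathbb E f_{k\ell}x_k}{\mathbb Ef_{k\ell}},\qquad A_{k\ell}=\mathbb E f_{k\ell}(x_k-\mu_{k\ell})(x_k-\mu_{k\ell})^{\mathsf T}.
$$

### 2.2 Why coverage must exceed the number of faults

Fix $c_A>0$. We say that the honest sites have *coverage* $m_0$ if, for every $2s$-sparse unit vector $v$, at least $m_0$ of them satisfy $\operatorname{Var}(v^{\mathsf T}x_k)\ge c_A$. These sites may change with $v$.

Coverage can be large although no site identifies the slope. Suppose each covariance is the identity except for one constant predictor, and no predictor is constant at more than $m/4$ sites. Then the coverage is at least $|\mathcal H|-m/4$ with $c_A=1/2$. Singular designs do occur: every monthly design in the application of Wu and Shi is rank deficient.

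The next observation is a version of the redundancy requirement of Gupta and Vaidya (2020).

**Proposition 1 (Identification boundary).** *Let $B\ge m_0$ and $m\ge2m_0$. For every $s$-sparse $a$, there are two configurations with coverage $m_0$ and slopes $0$ and $a$ whose messages have the same law.*

*Proof.* Give two disjoint groups of $m_0$ workers $N(0,c_AI)$ covariates and standard normal errors, with slopes $0$ and $a$ respectively. Give all other workers $x=0$. Either group can be declared Byzantine. $\square$

## 3 Rank-based robust CQR

Each honest site forms disjoint folds $I_0,\dots,I_4$ of size $N=4\lfloor n/20\rfloor$. The tuning uses a constant $\kappa\in(0,1/60]$ and a number $J>0$, both specified below. Put $\bar n=\max(n,J^{1/10})$. We call the network *moderate* if $J\le n^{10}$ and *large* otherwise.

### 3.1 Rank-based local score

A profiled quantile score is a step function of the residual ranks. We modify the step to reduce its bias.

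**Proposition 2 (Rank scores).** *There are positive constants $D_0,c_D,C$ with the following property. For each level $\tau=\tau_\ell$ and each odd $D\in[D_0,c_DN]$, there are numbers $a(1),\dots,a(N)$ and a continuous random variable $V\in[0,1]$ such that*
$$
\mathbb E\,a\{1+\operatorname{Bin}(N-1,u)\}=\mathbb P(V>u)\ \ (0\le u\le1),\qquad \mathbb EV=\tau,\qquad \operatorname{Var}V\le\frac C{ND}.\tag{4}
$$
*Moreover, $a(1)=1$, $a(N)=0$, and $a$ has total variation at most $\Gamma=e^{11D}$. With $v_i=(i-1)/(N-1)-\tau$,*
$$
|a(i)-\mathbf 1\{v_i<0\}|\le4D\Gamma\exp\{-Nv_i^2/(4D)\}.\tag{5}
$$

Appendix B gives the construction. Take $D$ to be the largest odd integer with $\Gamma\le\bar n^\kappa$ and $D\le c_DN$, so that $D\asymp\min(n,\log\bar n)$. Let $\operatorname{rk}_i(\beta)$ be the rank of $Y_i-x_i^{\mathsf T}\beta$ within $I_3$, and define
$$
G_k(\beta)=\frac1{qN}\sum_{\ell=1}^q\sum_{i\in I_3}\bigl[a_\ell\{\operatorname{rk}_i(\beta)\}-\tau_\ell\bigr]x_i .
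$$

### 3.2 Local calibration and skewness cancellation

For a failure probability $\delta\in(0,1)$, put
$$
L=\log(ep/\delta),\qquad \bar L=L+\log n,\qquad h=(\bar L/n)^{1/3},\qquad J=m/(B+L).
$$
On $I_1$, the site fits a pilot $(\tilde b,\tilde\beta)$. It minimizes the average composite check loss plus $\lambda_{\rm loc}\|\beta\|_1$, where $\lambda_{\rm loc}$ is a large constant times $\sqrt{\bar L/n}$. On $I_2$, with $\tilde x=(1,x^{\mathsf T})^{\mathsf T}$, the site computes
$$
\widehat H_\ell=\frac1{2hN}\sum_{i\in I_2}\mathbf 1\{|Y_i-\tilde b_\ell-x_i^{\mathsf T}\tilde\beta|\le h\}\,\tilde x_i\tilde x_i^{\mathsf T}.
$$
Let $\widehat\mu_\ell$ be the mean of the $x_i$ in this window. Let $\widehat A_k$ be the average over $\ell$ of the Schur complements of the first entry of $\widehat H_\ell$. An empty window contributes zero to both.

Write $\iota_j$ for the $j$th coordinate vector. Row $j$ of $\widehat\Theta_k$ minimizes $\|\widehat A_k\theta-\iota_j\|_\infty$ subject to $\|\theta\|_1\le M_A$, with $M_A$ as in Assumption 3. This is a variant of the linear program of Cai et al. (2011).

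Next define
$$
\xi_i=\frac1q\sum_\ell(x_i-\widehat\mu_\ell)\bigl[\mathbf 1\{Y_i-x_i^{\mathsf T}\tilde\beta\le\tilde b_\ell\}-\tau_\ell\bigr].
$$
On $I_4$, let the weights $w_i$ repeat the pattern $\frac2{3N}(3,4,5,-6)$. They sum to one, and their cubes cancel because $3^3+4^3+5^3=6^3$. In a moderate network set
$$
\widehat g_k(\beta)=G_k(\beta)-\frac1N\sum_{i\in I_3}\xi_i+\sum_{i\in I_4}w_i\xi_i .\tag{6}
$$
The correction has mean zero. It exchanges the leading fluctuation of $G_k$ for one with zero third moment. In a large network set $\widehat g_k=G_k$. The honest message is
$$
z_k(\beta)=\beta-\widehat\Theta_k\widehat g_k(\beta).
$$

### 3.3 Phase aggregation and sparsity

For scalars $z_1,\dots,z_m$ with median $\tilde z$, define
$$
\operatorname{Ph}(z_1,\dots,z_m)=\tilde z+\frac1\omega\arg\sum_{k=1}^m\exp\{\mathrm i\omega(z_k-\tilde z)\},
$$
where $\arg\in(-\pi,\pi]$ and $\arg0=0$. In a moderate network $\omega=c_\omega\sqrt n$ for a small constant $c_\omega\le1$. In a large network $\omega=\bar n^{-2}$. Vectors are aggregated coordinatewise.

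Let $\mathcal T_\lambda$ denote soft thresholding at $\lambda$, followed by rounding toward zero to $n^{-3}\mathbb Z$.

> **Algorithm 1 (Rank-based robust CQR).**
> 1. Workers send their pilot slopes. The server applies $\mathcal T_{\sqrt{\bar L/n}}$ to their coordinatewise median to obtain $\beta^{(0)}$.
> 2. For $t=0,\dots,T-1$, the server broadcasts $\beta^{(t)}$ and honest workers return $z_k(\beta^{(t)})$. The server sets $\beta^{(t+1)}=\mathcal T_{\lambda_t}\{\operatorname{Ph}(z_1,\dots,z_m)\}$.
> 3. Return $\widehat\beta=\beta^{(T)}$.

Each round costs one $p$-vector per worker. The scores do not depend on the data and are tabulated beforehand. The remaining computation consists of linear programs, sorting and elementary functions.

### 3.4 Pairwise voting without calibration

When a site cannot estimate or invert its curvature, it can still compare two candidate slopes. For this procedure put
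$$
d=s\log(ep/s)+\log(1/\delta),\qquad \varepsilon_2=\varepsilon(m_0,d),
$$
and use $J=m_0/(B+d)$, $\kappa=1/100$ and $h=(\log n/n)^{1/3}$. The candidates are the $s$-sparse vectors with entries in $(\varepsilon_2/\sqrt s)\mathbb Z$ and Euclidean norm at most $R_0$.

For distinct candidates $\beta,\beta'$, let $r=\|\beta'-\beta\|_2$, $v=(\beta'-\beta)/r$ and $\bar\beta=(\beta+\beta')/2$. A site is *active* if the sample variance of $v^{\mathsf T}x$ on $I_0$ is at least $c_A/2$. Inactive sites vote $0$. For a large constant $C_v$, active sites vote as follows.

* If $r>C_v/\sqrt n$, the vote is $\operatorname{sign}\{\widehat Q(\beta')-\widehat Q(\beta)\}$. Here $\widehat Q$ is the average $\tau_1$-check loss on $I_1$, minimized over the intercept.
* If $r\le C_v/\sqrt n$, the vote is $\sin\{\omega v^{\mathsf T}\widehat g_k(\bar\beta)\}$. The pilot slope is now $\bar\beta$, and $\tilde b_\ell$ is the $\lceil\tau_\ell N\rceil$th smallest residual on $I_1$.

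The server clips votes to $[-1,1]$ and declares that $\beta$ *beats* $\beta'$ if their sum is positive. Each pair is polled once, and reversing its order reverses all signs. The estimate $\check\beta$ minimizes the largest distance to a candidate that it fails to beat, taken as zero if there is none.

## 4 Unconditional nonasymptotic analysis

Positive constants $c,C$ may change between occurrences. These constants, the tuning constants, and $n_0,c_0,C_0$ below depend only on the quantile levels and on $K_x,c_f,\underline f,\overline f,L_f,M_A,c_A,\bar\alpha,\bar\alpha_0,\varsigma$.

**Assumption 1 (Sampling).** Honest sites are independent. Each has at least $n$ independent and identically distributed observations satisfying (3), and $\|v^{\mathsf T}x_k\|_{\psi_2}\le K_x$ for all unit $v$.

**Assumption 2 (Quantile regularity).** On each interval $[b_{k\ell}-c_f,b_{k\ell}+c_f]$, the density $f_k(\cdot\mid x)$ is $L_f$-Lipschitz and takes values in $[\underline f,\overline f]\subset(0,\infty)$.

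**Assumption 3 (Local curvature).** Each honest site satisfies $\|A_k^{-1}\|_{\infty\to\infty}\le M_A$, and $\alpha\le\bar\alpha<1/2$.

**Assumption 4 (Collective curvature).** The honest sites have coverage $m_0$, and $B\le\bar\alpha_0m_0$ with $\bar\alpha_0<1$. Also $\|\beta^*\|_2\le R_0$ for a known $R_0\ge1$.

Assumptions 1 and 2 are those of Wu and Shi without their moment condition on $Y$. Assumption 3 is the unsmoothed form of their inverse row-sum bound, imposed at $\beta^*$ only. Assumption 4 replaces Assumption 3 in Theorem 2.

For Algorithm 1, fix $\varsigma\in(0,1/3)$ and suppose
$$
sL\le n^\varsigma,\qquad n\ge n_0.\tag{7}
$$
Set $\kappa=(1-3\varsigma)/60$, $\varepsilon_\infty=\varepsilon(m,L)$ and $r_0=\sqrt{s\bar L/n}\,\log n$. The iterates will stay in the finite set
$$
\mathcal C=\{\beta\in n^{-3}\mathbb Z^p:\ \|\beta-\beta^*\|_0\le s\log n,\ \|\beta-\beta^*\|_2\le r_0\}.
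$$
Condition (7) gives $s\bar L\le2n^{1/3-20\kappa}\log n$, and hence
$$
hs\le n^{-19\kappa},\qquad \max_{\beta\in\mathcal C}h\|\beta-\beta^*\|_1\le n^{-1/2-19\kappa}.\tag{8}
$$

**Lemma 1 (Robust message bound).** *Under Assumptions 1–3 and (7), there is a constant $C_*\ge1$ such that the following holds with probability at least $1-\delta$. For all Byzantine reports, $\beta^{(0)}\in\mathcal C$, and for all $\beta\in\mathcal C$,*
$$
\|\operatorname{Ph}\{z_1(\beta),\dots,z_m(\beta)\}-\beta^*\|_\infty\le C_*\{\varepsilon_\infty+h\|\beta-\beta^*\|_1\}.
$$

The proof is in Appendix D.

**Theorem 1 (Estimation and sparsity).** *Suppose Assumptions 1–3 and (7) hold. Run Algorithm 1 with*
$$
T=\lceil5/(1-3\varsigma)\rceil,\qquad \lambda_t=2C_*\varepsilon_\infty+n^{-1/2-18\kappa(t+1)}.
$$
*For every $m$, with probability at least $1-\delta$ and simultaneously over all attacks,*
$$
\operatorname{supp}(\widehat\beta)\subseteq\mathcal S,\qquad \|\widehat\beta-\beta^*\|_\infty\le9C_*\varepsilon_\infty .
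$$

*Proof.* Work on the event of Lemma 1. By (8), the aggregate in round $0$ has error at most $\lambda_0$. Suppose the aggregate in round $t$ has error at most $\lambda_t$. Thresholding then removes all coordinates outside $\mathcal S$, and the others have error at most $2\lambda_t+n^{-3}\le3\lambda_t$.

Since $\lambda_t\le C\sqrt{L/n}$, the new iterate lies in $\mathcal C$. By Lemma 1 and (8), the next aggregate has error at most
$$
C_*\varepsilon_\infty+3C_*hs\lambda_t\le C_*\varepsilon_\infty+n^{-18\kappa}\lambda_t\le\lambda_{t+1}.
$$
Finally, $18\kappa T\ge3/2$ and $\varepsilon_\infty\ge n^{-2}$, so $\lambda_{T-1}\le3C_*\varepsilon_\infty$. $\square$

**Corollary 1 (Support recovery).** *On the same event, the $\ell_2$ and $\ell_1$ errors are at most $9C_*\sqrt s\,\varepsilon_\infty$ and $9C_*s\,\varepsilon_\infty$. If $\min_{j\in\mathcal S}|\beta_j^*|>9C_*\varepsilon_\infty$, then $\operatorname{supp}(\widehat\beta)=\mathcal S$.*

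*Proof.* The error is supported on $\mathcal S$. A coefficient larger than the sup-norm error cannot be estimated as zero. $\square$

**Theorem 2 (Estimation without local identification).** *Suppose Assumptions 1, 2 and 4 hold, and that*
$$
n\ge C_0\log(em/m_0),\qquad \varepsilon_2\le c_0,\qquad s\log R_0\le c_0m_0n .
$$
*With probability at least $1-\delta$ and simultaneously over all attacks, $\|\check\beta-\beta^*\|_2\le C\varepsilon_2$.*

The proof is in Appendix E. When $m_0\asymp m$, the local sample size can remain a constant while $s$, $p$ and $m$ grow. By Proposition 1, the restriction $\bar\alpha_0<1$ cannot be relaxed.

For the lower bounds, the model class must contain a reference law. Put $\tau_0=0$, $\tau_{q+1}=1$ and $a_0=\frac15\min_{0\le\ell\le q}(\tau_{\ell+1}-\tau_\ell)$. We take $K_x\ge2$, $M_A\ge1\ge c_A$, $\underline f<1<\overline f$, $c_f\le a_0/2$ and any $L_f>0$. Sites have exactly $n$ observations, and protocols may transmit all their data.

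**Theorem 3 (Minimax lower bounds).** *Fix $A_0\ge1$. There is $c>0$, also depending on $A_0$, such that every protocol has the following limitations.*

*(a) Let $d=\log(ep)\le n^{A_0}$. In some configuration satisfying Assumptions 1–3, the sup-norm error is at least $c\,\varepsilon(m,d)$ with probability at least $1/4$. Support recovery also fails with probability at least $1/4$ in some such configuration whose nonzero coefficients all have size at least $c\,\varepsilon(m,d)$.*

*(b) Let $d=s\log(ep/s)\le n^{A_0}$, $m\ge m_0+B$ and $\varepsilon(m_0,d)\le1$. In some configuration satisfying Assumptions 1, 2 and 4, the Euclidean error is at least $c\,\varepsilon(m_0,d)$ with probability at least $1/4$.*

The proof is in Appendix F. For fixed $\delta<1/4$, Theorem 1 and the signal condition of Corollary 1 are therefore optimal up to constants. Theorem 2 is optimal whenever $s\log(ep/s)$ is at most a fixed power of $n$.

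The third term in (2) shows how heterogeneity and contamination interact. Let $m\to\infty$. Without faults, the minimax error is of order $n^{-2}$. A Byzantine fraction $\alpha=n^{-2}$ raises it to $1/(n\log n)$, although $\alpha/\sqrt n$ is only $n^{-5/2}$. The optimal error is thus not the uncontaminated error plus the usual contamination term.

## 5 Conclusion and Discussion

The conditional bound (1) can be replaced by the unconditional and optimal rate (2). In Euclidean norm, this requires neither invertible local curvature nor a local sample larger than the sparsity.

The results concern new procedures and do not verify the calibration event for HC-RCQR itself. Algorithm 1 needs (7), which we do not claim is necessary. The voting procedure has computation and communication exponential in $s$. When $s\log(ep/s)$ exceeds every power of $n$, we have not matched the logarithm in the third term of Theorem 2. Tuning uses $B$ and the model constants, and voting also uses $s$ and $m_0$. The constants in the proofs are large, and we make no claim about finite-sample performance.

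## Appendix A Notation and local estimates

Throughout Appendices A–E, $n$ exceeds a sufficiently large constant. We drop $k$ and $\ell$ when they are fixed. Write $P$ for expectation, $P_N$ for a fold average, $f=f(b\mid x)$ and $\eta=\beta-\beta^*$. The choice of $D$ implies $1/(nD)\le C\varepsilon$, where $\varepsilon$ is the rate of the procedure under study.

Let $F(\cdot\mid x)$ be the conditional distribution function of $R$. Treating $|v|\le c_f$ and $|v|>c_f$ separately gives, for all real $v$,
$$
|F(b+v\mid x)-\tau|\le C|v|,\qquad |F(b+v\mid x)-\tau-fv|\le Cv^2.\tag{A.1}
$$
Let $F_\beta$ be the continuous distribution function of $Y-x^{\mathsf T}\beta$. For $\|\eta\|_2\le1$, (A.1) gives $F_\beta(b+t)-\tau=t\,Pf+O(t^2+\|\eta\|_2)$. By monotonicity,
$$
|t|\le C\{|F_\beta(b+t)-\tau|+\|\eta\|_2\}\tag{A.2}
$$
whenever the quantity in braces is at most $c$. Also, $v^{\mathsf T}A_{k\ell}v=\min_a\mathbb Ef_{k\ell}(v^{\mathsf T}x_k-a)^2$, so
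$$
\underline f\operatorname{Var}(v^{\mathsf T}x_k)\le v^{\mathsf T}A_kv\le\overline f\operatorname{Var}(v^{\mathsf T}x_k).\tag{A.3}
$$

Let $\rho_\tau$ be the check loss, $\Delta=t+x^{\mathsf T}\eta$, and $\mathcal L(t,\eta)=\rho_\tau(R-b-\Delta)-\rho_\tau(R-b)$. The identity $P\mathcal L=P\int_0^\Delta\{F(b+v\mid x)-\tau\}\,dv$ yields
$$
\tfrac12\underline f\,(P\Delta^2-c_f^{-2}P\Delta^4)\le P\mathcal L\le CP\Delta^2.\tag{A.4}
$$
For $\varrho,u>0$, with probability at least $1-e^{-u}$,
$$
\sup_{|t|+\|\eta\|_1\le\varrho}|(P_N-P)\mathcal L|\le C\varrho\sqrt{\{u+\log(2p)\}/n}.\tag{A.5}
$$
Indeed, symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) bound the moment generating function of the supremum at $\lambda$ by $2(p+1)\exp(C\lambda^2\varrho^2/n)$. Chernoff's inequality gives (A.5). It also holds with $p=1$ when $x$ is replaced by one linear combination of bounded $\psi_2$ norm.

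The next bound is of the type proved by Belloni and Chernozhukov (2011).

**Lemma A.1 (Pilot).** *Under Assumptions 1–3 and (7), with probability at least $1-e^{-5\bar L}$, the pilot $(\tilde b,\tilde\beta)$ has $\ell_2$ error at most $C\sqrt{s\bar L/n}$ and $\ell_1$ error at most $Cs\sqrt{\bar L/n}$.*

*Proof.* Write $y=(t_1,\dots,t_q,\eta)$, $s'=s+q$ and $\lambda=\lambda_{\rm loc}$. The symmetric matrix $A_k$ has smallest eigenvalue at least $1/M_A$. By (A.3) and (A.4), the population excess loss is therefore at least $c_1\|y\|_2^2$ for $\|y\|_2\le c$.

Set $\varrho=4\lambda\sqrt{s'}/c_1$, and consider the convex set $\{\|y\|_2\le\varrho,\ \|y\|_1\le4\sqrt{s'}\varrho\}$. By (A.5), with the stated probability, the empirical deviation on this set is at most $\lambda\sqrt{s'}\varrho$. The penalized excess loss is then at least
$$
c_1\|y\|_2^2+\lambda(\|y\|_1-2\sqrt{s'}\|y\|_2)-\lambda\sqrt{s'}\varrho .
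$$
This is positive if $\|y\|_2=\varrho$ or $\|y\|_1=4\sqrt{s'}\varrho$. By convexity, every minimizer lies inside the set. $\square$

**Lemma A.2 (Window moments).** *Condition on a pilot with $|\tilde b_\ell-b_\ell|\le h$ and $\|\tilde\beta-\beta^*\|_2\le h$. For fixed unit vectors $v,v'\in\mathbb R^{p+1}$, with probability at least $1-2e^{-8nh^3}$,*
$$
|v^{\mathsf T}(\widehat H_\ell-Pf\tilde x\tilde x^{\mathsf T})v'|\le Ch .
$$

*Proof.* Put $\Delta=\tilde b-b+x^{\mathsf T}(\tilde\beta-\beta^*)$, so $\|\Delta\|_{\psi_2}\le Ch$. By (A.1), the conditional probability of the window is $2hf+O(h^2+\Delta^2)$ and is at most $C(h+|\Delta|)$. Hence the bias is $O(h)$, and the $j$th absolute moment of a summand is at most $j!\,C^jh^{1-j}$. Bernstein's inequality bounds the deviation by $C\{\sqrt{u/(nh)}+u/(nh)\}$ with probability at least $1-2e^{-u}$. Take $u=8nh^3$. $\square$

For Algorithm 1, call an honest site *regular* if Lemma A.1 holds there and Lemma A.2 holds for all entries and levels. A site is irregular with probability at most $e^{-4\bar L}$.

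At a regular site, $\widehat\mu_\ell$ and $\widehat A_k$ have entrywise errors $O(h)$, because $Pf\ge\underline f$. The vector $A_k^{-1}\iota_j$ is feasible for the row program. Thus row $j$ of $\widehat\Theta_k$, denoted $\theta$, satisfies
$$
\|A_k\theta-\iota_j\|_\infty\le Ch,\qquad |\theta^{\mathsf T}(\widehat\mu_\ell-\mu_\ell)|\le Ch.\tag{A.6}
$$

## Appendix B Rank-score calculations

We prove Proposition 2. Let $g=\lfloor(N-1)/(4D)\rfloor$. Taking $c_D$ small makes $g$ large and ensures $g\ge N/(8D)$.

The function $\Phi(u)=\mathbb P\{\operatorname{Bin}(g,u)\ge\tau g\}$ is the distribution function of the $\lceil\tau g\rceil$th order statistic $U_g$ of $g$ uniforms. We have $\mathbb E(U_g-\tau)^2\le C/g$. By Stirling's formula, the density of $\sqrt g(U_g-\tau)$ converges locally uniformly to the $N(0,\tau(1-\tau))$ density. Consequently $\Phi^{-1}$ is $Cg^{-1/2}$-Lipschitz on $[1/4,3/4]$, and
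$$
\Phi^{-1}(1/3)\le\tau-cg^{-1/2},\qquad \Phi^{-1}(2/3)\ge\tau+cg^{-1/2}.\tag{B.1}
$$

*The variable $V$.* For $t_0\in[1/3,2/3]$, let $Z$ have the Jackson-type density on $[0,1]$ proportional to
$$
\left[\frac{\sin\{D\arcsin(t-t_0)\}}{t-t_0}\right]^4 .
$$
Since $D$ is odd, this is a polynomial of degree $4D-4$. It is at least $(2D/\pi)^4$ for $|t-t_0|\le1/D$, and at most $\min(\pi D/2,|t-t_0|^{-1})^4$ everywhere. Hence $\mathbb E(Z-t_0)^2\le CD^{-2}$, and the density of $Z$ is at most $CD^{-3}$ outside $[1/4,3/4]$. For $V=\Phi^{-1}(Z)$,
$$
\mathbb E\{V-\Phi^{-1}(t_0)\}^2\le\frac C{gD^2}+\frac C{D^3}\mathbb E\{U_g-\Phi^{-1}(t_0)\}^2\le\frac C{gD^2}.
$$
For $D\ge D_0$, this bound, (B.1) and continuity give a $t_0$ with $\mathbb EV=\tau$. For that choice, $\operatorname{Var}V\le C/(ND)$.

*The scores.* Write $\mathbb P(Z>t)=\sum_{j=0}^{4D}c_jt^j$, so that $c_0=1$ and $\sum_jc_j=0$. By the Bernstein–Walsh inequality, a polynomial of degree at most $4D$ bounded by one on $[0,1]$ is bounded by $7^{4D}$ on the complex unit circle. Cauchy's estimate gives $\sum_j|c_j|\le14^{4D}\le\Gamma$.

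Among $N-1$ independent Bernoulli$(u)$ trials, fix $4D$ disjoint blocks of size $g$. Let $\pi_j(i)$ be the probability that each of the first $j$ blocks has at least $\tau g$ successes, given $i-1$ successes in total. It does not depend on $u$ and is nondecreasing in $i$. Define
$$
a(i)=\sum_{j=0}^{4D}c_j\pi_j(i).
$$
Its binomial expectation is $\sum_jc_j\Phi(u)^j=\mathbb P(V>u)$. This proves (4) and the endpoint values. Monotonicity of the $\pi_j$ gives the variation bound.

Finally, apply the inequality of Hoeffding (1963) for sampling without replacement. If $v_i<0$, then $\pi_j(i)\le e^{-2gv_i^2}$ for $j\ge1$. If $v_i\ge0$, then $1-\pi_j(i)\le4De^{-2gv_i^2}$. Together with $c_0=1$ and $\sum_jc_j=0$, these bounds prove (5). $\square$

Integrating (4) over $u$ gives $\sum_i\{a(i)-\tau\}=0$. Each level's term in $G_k$ is therefore unchanged when a fixed vector is subtracted from all the factors $x_i$.

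## Appendix C Robust aggregation

**Lemma C.1 (Contaminated phase).** *Let real numbers $\zeta_k$ be given for $k\in\mathcal K\subseteq\{1,\dots,m\}$. Suppose $z_k=\vartheta+\zeta_k$ for at least $(1-\alpha')m$ indices in $\mathcal K$, where $1-2\alpha'\ge\gamma>0$. Put $\bar\zeta=m^{-1}\sum_{\mathcal K}|\zeta_k|$. Then*
$$
|\tilde z-\vartheta|\le2\bar\zeta/\gamma,\qquad |\operatorname{Ph}-\vartheta|\le2\bar\zeta/\gamma+\pi/\omega.\tag{C.1}
$$
*If also $\omega\bar\zeta\le\gamma/2$, then*
$$
|\operatorname{Ph}-\vartheta|\le\frac2{\gamma\omega}\Bigl\{\Bigl|\frac1m\sum_{\mathcal K}\sin\omega\zeta_k\Bigr|+2\alpha'\Bigr\}.\tag{C.2}
$$

*Proof.* At least $m/2$ reports are as far from $\vartheta$ as the median is. At least $\gamma m/2$ of them equal $\vartheta+\zeta_k$, which proves (C.1).

For (C.2), let $S=m^{-1}\sum_k\exp\{\mathrm i\omega(z_k-\vartheta)\}$. Then $\operatorname{Re}S\ge1-2\alpha'-\omega\bar\zeta\ge\gamma/2$, so $|\arg S|<\pi/2$. Also $\omega|\tilde z-\vartheta|\le1$. Rotation by this angle does not cross the branch cut, and so $\operatorname{Ph}-\vartheta=\omega^{-1}\arg S$. Now use $|\arg S|\le|\operatorname{Im}S|/\operatorname{Re}S$. $\square$

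## Appendix D Expansion of a rank-based message

Let $\theta$ be fixed with $\|\theta\|_2\le C$. For one level, put
$$
y=\theta^{\mathsf T}(x-\mu_\ell),\qquad \psi_{t,\eta}=y\bigl[\mathbf 1\{R\le b+t+x^{\mathsf T}\eta\}-\mathbf 1\{R\le b\}\bigr].
$$
Since $P(yf)=0$, (A.1) gives
$$
P\psi_{t,\eta}=\theta^{\mathsf T}A_{k\ell}\eta+O(t^2+\|\eta\|_2^2).\tag{D.1}
$$

**Lemma D.1 (Mean).** *For fixed $\beta$, we have $|\theta^{\mathsf T}\mathbb EG_k(\beta)|\le C$ and $\|\theta^{\mathsf T}G_k(\beta)\|_{\psi_2}\le C\Gamma$. If $\|\eta\|_2\le c$, then*
$$
|\theta^{\mathsf T}\{\mathbb EG_k(\beta)-A_k\eta\}|\le C\{\|\eta\|_2^2+1/(nD)\}.
$$

*Proof.* The $\psi_2$ bound follows from $|a|\le\Gamma$. Consider one level and put $U=F_\beta(Y-x^{\mathsf T}\beta)$. Given an observation, its rank is distributed as $1+\operatorname{Bin}(N-1,U)$. By (4), this level's term has mean $\mathbb E\,y(\mathbf 1\{U\le V\}-\tau)$, with $V$ independent of the data. This mean is bounded by $C$.

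Given $V=v$ close to $\tau$, the mean is $P\psi_{t,\eta}$, where $F_\beta(b+t)=v$. By (A.2) and (D.1), it equals $\theta^{\mathsf T}A_{k\ell}\eta+O\{(v-\tau)^2+\|\eta\|_2^2\}$. For other $v$, the same estimate holds by boundedness. Average over $V$ and the levels. $\square$

Set $r_n=n^{-1/3-9\kappa}$, $u_n=nr_n^2$ and $\sigma_n=n^{-2/3-3\kappa}$. Note that $\sigma_n\sqrt{u_n}\le n^{-1/2}$.

**Lemma D.2 (Fluctuation).** *In a moderate network, fix $\beta$ and condition on $I_1,I_2$. Suppose that $\|\eta\|_2$, $\|\tilde\beta-\beta^*\|_2$ and all $|\tilde b_\ell-b_\ell|$ are at most $r_n$, and that $|\theta^{\mathsf T}(\widehat\mu_\ell-\mu_\ell)|\le n^{1/6}r_n$ for all $\ell$. Then, outside an event of probability $Ce^{-u_n}$,*
$$
\theta^{\mathsf T}\{\widehat g_k(\beta)-\mathbb EG_k(\beta)\}=\Xi+\bar W .
$$
*Given the pilot, $\Xi$ does not depend on $\beta$. Moreover,*
$$
\|\Xi\|_{\psi_2}\le\frac C{\sqrt n},\quad |\bar W|\le\frac1{\sqrt n},\quad \|\bar W\|_{\psi_2}\le C\sigma_n,\quad |\mathbb E\sin\omega(\Xi+\bar W)|\le\frac{C\omega}{nD}.
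$$

*Proof.* By (6), the centered score equals $\Xi+W$, where
$$
\Xi=\sum_{I_4}w_i\theta^{\mathsf T}(\xi_i-P\xi),\qquad W=\theta^{\mathsf T}\{G_k-\mathbb EG_k-(P_N-P)\xi\}
$$
and $P_N$ averages over $I_3$. These variables are independent and centered. The bound on $\Xi$ follows from $\|\theta^{\mathsf T}\xi\|_{\psi_2}\le C$. We claim that
$$
\mathbb P(|W|>\sigma_n\sqrt u)\le Ce^{-u},\qquad 1\le u\le u_n.\tag{D.2}
$$
It suffices to treat one level. Each estimate in the next three steps fails with probability at most $Ce^{-u}$.

*Local increments.* For $|t|+\|\eta\|_2\le Cr_n$, (A.1) gives $P|\psi_{t,\eta}|^j\le j!\,C^jr_n$. Replacing $y$ by its positive or negative part makes $\psi_{t,\eta}$ monotone in $t$, with a continuous mean. Choose $n+1$ values of $t$ between which the mean increases by at most $C/n$. Bernstein's inequality at these values gives
$$
\sup_{|t|\le Cr_n}|(P_N-P)\psi_{t,\eta}|\le C\sqrt{r_nu\log n/n}.\tag{D.3}
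$$

*The rank statistic.* Replace $a(i)$ by $\mathbf 1\{v_i<0\}$ wherever $|i-\tau N|>\sqrt n\log^2n$. Since $D\le\log n$, (5) shows that this changes the statistic by at most $n^{-3}P_N|y|\le Cn^{-3}\sqrt u$. Let $d_j$ be the decrease of the modified scores from $j$ to $j+1$. Then $\sum_jd_j=1$ and $\sum_j|d_j|\le2\Gamma$.

Let $b+t_j$ be the $j$th smallest residual, and put $Q=P_N\,y(\mathbf 1\{R\le b\}-\tau)$. Summation by parts expresses the modified statistic as
$$
Q+\sum_jd_j\,P_N\psi_{t_j,\eta}.
$$
The Dvoretzky–Kiefer–Wolfowitz inequality and (A.2) give $|t_j|\le Cr_n$ whenever $d_j\ne0$. By (D.1), (D.3) and Lemma D.1, the centered rank statistic is therefore
$$
Q+O\bigl(\Gamma\{r_n^2+\sqrt{r_nu\log n/n}\}\bigr).
$$

*The correction.* With $\tilde t=\tilde b-b$ and $\tilde\eta=\tilde\beta-\beta^*$,
$$
(P_N-P)\theta^{\mathsf T}\xi=Q+(P_N-P)\psi_{\tilde t,\tilde\eta}-\theta^{\mathsf T}(\widehat\mu-\mu)\,(P_N-P)\mathbf 1\{Y-x^{\mathsf T}\tilde\beta\le\tilde b\}.
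$$
The second term obeys (D.3). The third is $O(n^{1/6}r_n\sqrt{u/n})$ by Hoeffding's inequality. Thus $Q$ cancels in $W$. Since $\Gamma\le n^\kappa$, the remainder is at most $Cn^{-2/3-7\kappa/2}\sqrt{u\log n}$. This proves (D.2).

*The sine moment.* Let $\bar W=W\mathbf 1\{|W|\le\sigma_n\sqrt{u_n}\}$. Its stated bounds follow from (D.2). Cauchy–Schwarz gives $|\mathbb E\bar W|\le C\Gamma e^{-u_n/2}\le n^{-2}$. Hence
$$
|\mathbb E\sin\omega\bar W|\le\omega n^{-2}+C\omega^3\sigma_n^3\le C\omega n^{-1-9\kappa}.
$$
The variable $\Xi$ is a sum of $N/4$ independent groups of four terms. Each group has zero first and third moments and $\psi_2$ norm $O(1/n)$. Its sine moment is therefore $O(\omega^5n^{-5})$.

For complex numbers in the unit disc, $|\operatorname{Im}\prod_jz_j|\le\sum_j|\operatorname{Im}z_j|$. Applying this to the characteristic functions gives $|\mathbb E\sin\omega(\Xi+\bar W)|\le C\omega n^{-1-9\kappa}\le C\omega/(nD)$. $\square$

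**Proof of Lemma 1.** Let $\mathcal G$ be the set of regular sites. By Markov's inequality, $|\mathcal H\setminus\mathcal G|\le mn^{-3}$ with probability at least $1-\delta/2$. Condition on the folds $I_1,I_2$ of all honest sites, and suppose this bound holds. We use Lemma C.1 with $\alpha'=\alpha+2n^{-3}$ and $\gamma=(1-2\bar\alpha)/2$.

*Initialization.* By (C.1) and the triangle inequality, the median of the pilots obeys the two bounds of Lemma A.1 with larger constants. The $\ell_1$ bound leaves at most $Cs$ coordinates outside $\mathcal S$ after thresholding. The $\ell_2$ error remains $O(\sqrt{s\bar L/n})$. Thus $\beta^{(0)}\in\mathcal C$.

*Means.* Condition (7) gives
$$
r_0\le r_n\le h,\qquad h\log n\le n^{1/6}r_n,\qquad \log(p|\mathcal C|/\delta)\le Cs\bar L\log n\le u_n/2 .
$$
Fix $\beta\in\mathcal C$ and a coordinate $j$, and let $\theta$ be row $j$ of $\widehat\Theta_k$. The conditional mean of $z_{kj}(\beta)-\beta_j^*$ is $\nu_k=\eta_j-\theta^{\mathsf T}\mathbb EG_k(\beta)$. By Lemma D.1, $|\nu_k|\le C$ at every honest site. At regular sites, (A.6) and (8) give
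$$
|\nu_k|\le\bar\nu:=C\{h\|\eta\|_1+1/(nD)\}\le n^{-1/2}.
$$

*Moderate networks.* Lemma D.2 applies at regular sites. Take $\mathcal K=\mathcal G$ and $\zeta_k=\nu_k-\Xi_k-\bar W_k$. With conditional probability at least $1-\delta/2$, the following hold for all $j$ and $\beta$, where averages mean $m^{-1}\sum_{\mathcal G}$.

1. The identity of Lemma D.2 fails at no more than $mn^{-3}$ sites. This follows from Markov's inequality and a union bound.
2. The average of $|\Xi_k|$ is at most $Cn^{-1/2}(1+\sqrt{L/m})$, and the centered average of $\sin\omega\Xi_k$ is $O(\sqrt{L/m})$. These sub-Gaussian bounds need a union over $j$ only.
3. The centered average of $\sin\omega(\Xi_k+\bar W_k)-\sin\omega\Xi_k$ is $O(\omega\sigma_n\sqrt{u_n/m})=O(m^{-1/2})$. Here each summand has $\psi_2$ norm $O(\omega\sigma_n)$.

In particular, $\bar\zeta\le Cn^{-1/2}(1+\sqrt{L/m})$, with $C$ independent of $c_\omega$. If $m<L$, (C.1) bounds the error by $C\sqrt{L/(mn)}$. If $m\ge L$, a small $c_\omega$ ensures $\omega\bar\zeta\le\gamma/2$. Then (C.2) and Lemma D.2 bound the error by
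$$
C\bigl\{\bar\nu+\sqrt{L/(mn)}+\alpha/\sqrt n\bigr\}.
$$

*Large networks.* Take $\mathcal K=\mathcal H$ and $\zeta_k=z_{kj}(\beta)-\beta_j^*$. Then $\|\zeta_k\|_{\psi_2}\le C\Gamma$, so $|\mathbb E\sin\omega\zeta_k|\le\omega|\nu_k|+C\omega^3\Gamma^3$. Since $m\ge J>n\ge u_n$, with conditional probability at least $1-\delta/2$ we have $\bar\zeta\le C\Gamma$ and a centered sine average of order $\sqrt{n/J}$, for all $j$ and $\beta$.

Now $J=\bar n^{10}$, $\omega=\bar n^{-2}$ and $\alpha\le1/J$. Hence (C.2) applies and bounds the error by
$$
C\bigl\{\bar\nu+n^{-3}+\omega^2\Gamma^3+\omega^{-1}(\sqrt{n/J}+1/J)\bigr\}\le C(\bar\nu+n^{-2}).
$$
In this last application all honest reports are matched, so we take $\alpha'=\alpha$. $\square$

## Appendix E Pairwise voting

We prove Theorem 2. Write $\varepsilon=\varepsilon_2$, and round $\beta^*$ toward zero to a candidate $\beta_0$. Then $\|\beta_0-\beta^*\|_2\le\varepsilon$. Fix a candidate $\beta'$ at distance $r\ge j_0\varepsilon$ from $\beta_0$. We choose the constants in the order $C_v,c_\omega,j_0$, and then $c_0,C_0$.

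Let $X_k$ be the honest votes for the pair $(\beta_0,\beta')$. If $\beta_0$ fails to beat $\beta'$, then $\sum_{\mathcal H}X_k\le B$. For any $\lambda>0$, this has probability at most
$$
e^{\lambda B}\prod_{k\in\mathcal H}\mathbb Ee^{-\lambda X_k}.\tag{E.1}
$$
Call a site *covering* if $\operatorname{Var}(v^{\mathsf T}x_k)\ge c_A$, and *weak* if this variance is below $c_A/4$. By Bernstein's inequality, a covering site is inactive, or a weak site is active, with probability at most $e^{-2c_2n}$ for some $c_2>0$. The sample-size condition gives $me^{-c_2n}\le m_0$. Activity is independent of the other folds.

*Distant pairs.* Suppose $r>C_v/\sqrt n$, and put $r_1=\min(r,c_3)$ for a small constant $c_3$. At a site that is not weak, $x'=x^{\mathsf T}(\beta'-\beta^*)/r$ has bounded $\psi_2$ norm and variance at least $c_A/16$. At level $\tau_1$, consider the convex function
$$
\phi(t,t')=P_N\{\rho_\tau(R-b-t-t'x')-\rho_\tau(R-b)\},\qquad \phi(0,0)=0.
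$$
By (A.4) and (A.5), with probability at least $1-e^{-cnr_1^2}$ we have $\phi\ge cr_1^2$ on the circle of radius $r_1$. Convexity extends this bound outside the circle, and in particular to the line $t'=r$.

With the same probability, (A.4) and sub-Gaussian concentration give $P_N\mathcal L(0,\beta_0-\beta^*)\le C(\varepsilon^2+\varepsilon r_1)$. This is below the preceding lower bound when $j_0$ is large and $c_0\le c_3/j_0$. Hence an active site that is not weak votes $+1$ with probability at least $1-2e^{-cnr_1^2}$.

Take $\lambda=c_4nr_1^2$. For small $c_4$ and large $C_v$, the last failure probability is at most $e^{-2\lambda}$, we have $\lambda\le c_2n$, and $\lambda$ exceeds any prescribed constant. The factors in (E.1) are then at most $3e^{-\lambda}$ for covering sites, $1+e^{-c_2n}$ for weak sites, and $1$ for the rest. Thus (E.1) is at most
$$
\exp\{-\lambda(m_0-B)+m_0(1+\log3)\}\le\exp(-cm_0nr_1^2).\tag{E.2}
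$$

*Close pairs.* Suppose $r\le C_v/\sqrt n$. By Lemma D.1,
$$
\nu_k:=v^{\mathsf T}\mathbb EG_k(\bar\beta)=\tfrac r2\,v^{\mathsf T}A_kv+O(\varepsilon+r^2).
$$
So $|\nu_k|\le Cr$ at every honest site. By (A.3), $\nu_k\ge cr$ at sites that are not weak.

In a large network, an active vote has mean $\omega\nu_k+O(\omega^3\Gamma^3)=\omega\{\nu_k+O(\varepsilon)\}$.

In a moderate network, the Dvoretzky–Kiefer–Wolfowitz inequality, (A.2) and Lemma A.2 verify the hypotheses of Lemma D.2 for $\theta=v$, with probability at least $1-n^{-3}$. Only two window moments per level are needed, so $p$ plays no role. On this event an active vote has conditional mean
$$
\sin(\omega\nu_k)\,\mathbb E\cos\omega(\Xi+\bar W)+O(\omega\varepsilon).
$$
For small $c_\omega$, we have $|\omega\nu_k|\le1$ and the cosine moment is at least $1/2$. The complementary event contributes $O(n^{-3})=O(\omega\varepsilon)$.

In both cases we may choose $\lambda=c\omega r\le1$ so that the mean active vote is at least $-C\lambda$ at weak sites and at least $2\lambda$ elsewhere. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we bound (E.1) by
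$$
\exp\{\lambda B-m_0\lambda^2/2+Cme^{-2c_2n}\lambda^2\}.
$$
We also have $\omega\varepsilon\ge c(B/m_0+\sqrt{d/m_0})$. This is immediate in a moderate network, and follows from $\omega\varepsilon\ge\bar n^{-4}\ge J^{-1/2}$ in a large one. For large $j_0$, the bound is therefore at most
$$
\exp\{-cd(r/\varepsilon)^2\}.\tag{E.3}
$$

*Union bound.* Since $m_0n\varepsilon^2\ge d$, (E.2) shows that (E.3) holds for all $j_0\varepsilon\le r\le c_3$. A volume comparison on each support gives at most $\binom ps(Cj)^s\le(eCj)^d$ candidates within distance $j\varepsilon$ of $\beta_0$. Summing (E.3) over shells gives at most $e^{-d}/2$.

For $r>c_3$, (E.2) is at most $e^{-cm_0n}$. The logarithm of the total number of candidates is at most
$$
d+s\log(CR_0/\varepsilon)\le C\varepsilon m_0n+s\log R_0\le Cc_0m_0n .
$$
For small $c_0$, these pairs also contribute at most $e^{-d}/2$.

Thus, with probability at least $1-e^{-d}\ge1-\delta$, the candidate $\beta_0$ beats every candidate at distance at least $j_0\varepsilon$. Its criterion is then below $j_0\varepsilon$, while each such candidate has criterion at least $j_0\varepsilon$. Hence $\|\check\beta-\beta^*\|_2\le(j_0+1)\varepsilon$. $\square$

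## Appendix F Lower bounds

The first lemma adapts the mixture argument of Chen et al. (2018).

**Lemma F.1 (Hidden mixtures).** *For $i=0,1$, let $\bar P_i$ be a mixture of $n$-fold products of admissible site laws with slope $\beta_i$. If their total variation distance is $\epsilon\le(B+1)/(8m)$, every test between the two slopes errs with probability at least $3/8$ in some admissible configuration.*

*Proof.* Put $\epsilon'=\epsilon/(1+\epsilon)$. For each $i$, the law $(\bar P_0\vee\bar P_1)/(1+\epsilon)$ can be written as $(1-\epsilon')\bar P_i+\epsilon'Q_i$ with $Q_i$ a probability law. Under hypothesis $i$, make each worker Byzantine independently with probability $\epsilon'$, and let it run the protocol on data from $Q_i$. Draw the honest site laws independently from the mixing distribution.

The output has the same law under both hypotheses, so one error probability is at least $1/2$. By Markov's inequality, more than $B$ workers are Byzantine with probability at most $1/8$. Averaging over the remaining configurations proves the claim. $\square$

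**Proof of Theorem 3.** Let $x$ be uniform on $\{-1,1\}^p$. Choose a positive density $f_0$ with bounded $(\log f_0)''$ whose distribution function satisfies $F_0(y)=y$ on $[a_0,1-a_0]$. Linear models with independent $f_0$ errors are admissible and have $A_k=I$. Their Kullback–Leibler divergence per observation is at most $C\|\beta-\beta'\|_2^2$.

For part (b), give $x=0$ to all but $m_0+B$ workers. In that part, $m$ below stands for $m_0+B\asymp m_0$.

*Sampling term.* Put $\gamma=c\sqrt{d/(mn)}$. For (a), use the slopes $0,\gamma\iota_1,\dots,\gamma\iota_p$. For (b), use a Varshamov–Gilbert family of at least $\max(2,e^{cd})$ vectors that are $s$-sparse, have norm at most $\gamma$, and are separated by a constant multiple of $\gamma$. The total divergences are a small multiple of $d$. Fano's inequality, or the two-point bound for a family of size two, gives error probability at least $1/4$ (Tsybakov 2009, Chapter 2).

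*Contamination term.* Use the slopes $0$ and $c(B+1)\iota_1/(m\sqrt n)$. Pinsker's inequality verifies the hypothesis of Lemma F.1.

*Third term.* Put $J_1=m/(B+1)$ and
$$
K=\lceil\min\{n,\log(e+J_1)\}\rceil,\qquad w^2=\frac{c_5}{nK},\qquad \gamma=c_5w^2,
$$
where $c_5$ is small. Let $\varphi$ be smooth, equal to one on $[-a_0,a_0]$, and supported in $[-2a_0,2a_0]$. Let $\chi$ be smooth and 2-periodic, with $\chi=(-1)^j$ on $[j-\frac14,j+\frac14]$ for each integer $j$. For $|u|\le Kw\le\sqrt{c_5}$, define the conditional distribution of $Y$ by
$$
F^{u}(y\mid x)=F_0(y)-\sum_{\ell=1}^q\varphi(y-\tau_\ell)\Bigl\{u+\gamma x_1\chi\Bigl(\frac{y-\tau_\ell}w\Bigr)\Bigr\}.
$$
Its density lies in $[1/2,3/2]$ wherever it differs from $f_0$. Within $a_0$ of $\tau_\ell$, the density is $1+O(\gamma/w)$ and has derivative $O(c_5)$.

For $u=jw$ with $j$ an integer, the conditional $\tau_\ell$-quantile is exactly
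$$
\tau_\ell+jw+(-1)^j\gamma x_1,
$$
and the density there is one. This law is therefore admissible, with $A_k=I$ and slope $(-1)^j\gamma\iota_1$ at every level.

Draw $j$ from $\operatorname{Bin}(2K,\frac12)-K$, conditioned to be even under one hypothesis and odd under the other. Let $\Delta_t$ be the difference between the two $t$th moments of $u=jw$. A finite difference of order $2K$ annihilates polynomials of lower degree, so $\Delta_t=0$ for $t<2K$. Also $|\Delta_t|\le2(Kw)^t$ for all $t$.

The likelihood ratio of $F^u$ to $F^0$ has the form $1+uS$, where $|S|\le C_S$ and $S$ has mean zero under $F^0$. Expand $\prod_{i\le n}(1+uS_i)$ into products over subsets, which are orthogonal. The total variation distance $\epsilon$ between the two mixtures then satisfies
$$
\epsilon^2\le\frac14\sum_{t=2K}^n\binom nt C_S^{2t}\Delta_t^2
\le\sum_{t=2K}^n\Bigl(\frac{eC_S^2nK^2w^2}t\Bigr)^t
\le\sum_{t=2K}^n256^{-t}
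$$
for small $c_5$. If $K=n$, the sum is empty. Otherwise $K\ge\log J_1$, and $\epsilon\le2\cdot256^{-K}\le1/(8J_1)$. Lemma F.1 gives a lower bound of order $\gamma\asymp1/(nK)$. Adding $\gamma x_1$ to $Y$ changes the slopes to $0$ and $2\gamma\iota_1$, so the bound also applies to support recovery.

It remains to pass from $J_1$ to $J=m/(B+d)$. If $J\le\sqrt n$, the first two terms of (2) sum to at least $1/(2n)$ and dominate the third. If $J>\sqrt n$, then $J_1\le dJ\le J^{1+2A_0}$, so $\log(e+J_1)\le C\log(e+J)$. The largest of the three lower bounds is therefore at least $c\,\varepsilon(m,d)$. $\square$
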